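# Generalized Non-Lipschitz Lower-Level Problems Contain Every Hölder Regularizer, with a Sharp Number of Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level methods for generalized non-smooth lower-level problems assume a regularizer $\varphi(h_1(D_1^Tw),\dots,h_n(D_n^Tw))$, where $\varphi$ is $C^2$ and each $h_i$ is a continuous function of $r$ linear forms in $w\in\mathbb R^d$. We ask which regularizers have this form and how many terms they need. We show that all locally $\alpha$-Hölder regularizers can be written with $\lfloor 2d/\alpha\rfloor+1$ terms and, in general, no fewer, for $d\ge4$ and $2\le r<d$. For Lipschitz regularizers this number is $2d+1$. Ridge functions ($r=1$) need at most one more term, and no more when $\alpha\le2/3$. Our inner functions are fixed in advance, while our lower bound lets them depend on the regularizer. No modulus of continuity weaker than Hölder guarantees a representation. Finally, every piecewise affine regularizer has a representation with a $C^\infty$ outer function and ridge functions that are singular at one point.

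## 1 Introduction

Bi-level optimization is a standard tool for tuning regularized models, and the regularizers of interest are often non-smooth. Most convergence results treat one family, such as $\ell_p$ penalties (Okuno et al., 2021) and their relatives (Alcantara et al., 2021). The SPNBO paper, *Efficient Method for Bi-level Optimization with Non-smooth Lower-Level Problem*, adopts instead the composite model of Bian & Chen (2017). There a smooth outer function combines finitely many rough inner functions, each of which sees a few linear measurements of $w$.

However, the scope of this model has not been determined. The OSCAR penalty fits it through the identity $\max\{|a|,|b|\}=(|a+b|+|a-b|)/2$. No such identity is apparent for the nuclear norm, whose singular set is curved. It is therefore natural to ask which regularizers fit the model, and with how many inner functions.

The closest results concern superpositions. Kolmogorov (1957) represented all continuous functions with $2d+1$ terms, but with outer functions that are only continuous. Later variants obtain limited outer regularity (Schmidt-Hieber, 2021) or give up exactness (Song et al., 2025). The obstruction of Vitushkin (1954) needs smooth inner functions, and the theory of ridge functions mainly treats sums (Ismailov, 2020).

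A smooth outer function can be obtained by the method of Whitney (1935), which Hajłasz (2003) combined with the embeddings of Assouad (1983). Applied to each coordinate, this method represents $\alpha$-Hölder functions with a $C^k$ outer function and $d(\lfloor k/\alpha\rfloor+1)$ terms. This is the best bound that we can extract from earlier work, so the existence of *some* representation is essentially classical. We know of no earlier lower bound that allows arbitrary continuous inner functions and directions chosen after the regularizer. Table 1 compares the counts.

**Table 1:** Number of inner functions for a $C^2$ outer function.

| Result | Lipschitz | $\frac12$-Hölder |
|---|---|---|
| Assouad–Whitney, $r=1$ | $3d$ | $5d$ |
| Ours, $r=1$ | $2d+2$ | $4d+1$ |
| Ours, $r=2$, $d\ge4$ | $2d+1$ | $4d+1$ |
| Our lower bound, every $r<d$ | $2d+1$ | $4d+1$ |

**Contributions.**

1. We construct inner maps in which different directions take turns over the scales. This removes the rounding loss that the classical construction pays in every coordinate.
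2. We prove a matching lower bound, including the critical case $n=kd/\alpha$. It also shows that Hölder continuity is the exact threshold, and that some strongly convex regularizers require non-Lipschitz inner functions.
3. We give $C^\infty$ representations of all piecewise affine regularizers and group norms.

## 2 Preliminaries

### 2.1 Formulation of the representation problem

The SPNBO problem is
$$\min_\lambda f(w^*,\lambda)\quad\text{s.t.}\quad w^*\in\arg\min_w\ g(w,\bar\lambda)+\exp(\lambda_1)F(w),$$
where the regularizer $F$ is given in the following form.

**Definition 1.** A *$(k,r,n)$-representation* of $F:\mathbb R^d\to\mathbb R$ is an identity $F=\varphi\circ h$, where $\varphi\in C^k(\mathbb R^n)$ and
$$h(w)=\big(h_1(D_1^Tw),\dots,h_n(D_n^Tw)\big)\tag{1}$$
with $D_i\in\mathbb R^{d\times r}$ and continuous $h_i:\mathbb R^r\to\mathbb R$. It is *admissible* if, at every point, each $h_i$ is either $C^2$ in some neighborhood or Lipschitz in no neighborhood.

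SPNBO assumes an admissible representation with $k=2$. Our constructions are admissible, and our lower bounds do not require admissibility.

If $r\ge d$, an inner function can be $F$ itself. We therefore assume $1\le r<d$, together with $k\ge2$ and $0<\alpha\le1$. Let $N(d,r,k,\alpha)$ be the least $n$ such that every locally $\alpha$-Hölder $F$ has a $(k,r,n)$-representation. Here $\varphi$, $h_i$ and $D_i$ may all depend on $F$. We write $|\cdot|$ for the maximum norm and $Q=[0,1]^d$.

### 2.2 Examples of regularizers

1. The $\ell_\infty$ norm, OSCAR, sorted $\ell_1$ norms and anisotropic total variation are piecewise affine.
2. Group norms and the nuclear norm are Lipschitz.
3. The $\ell_p$ penalty and the Schatten penalty $\sum_i\sigma_i(W)^p$ are $p$-Hölder for $0<p<1$.

## 3 Proposed Method

In this section, we recall how an expanding inner map yields a smooth outer function, and then build such a map from few terms.

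### 3.1 Extension technique

We look for an inner map satisfying
$$c|w-w'|^\beta\le|h(w)-h(w')|\le C|w-w'|^\beta\qquad(w,w'\in\mathbb R^d).\tag{2}$$
The next two lemmas are classical in substance (Whitney, 1935; Assouad, 1983; Hajłasz, 2003).

**Lemma 1.** *If $h$ satisfies (2) and $k\beta<\alpha$, then every locally $\alpha$-Hölder function equals $\varphi\circ h$ for some $\varphi\in C^k(\mathbb R^n)$.*

**Lemma 2.** *For $m\ge2$ there are exponents $\sigma\in(1/m,1)$ arbitrarily close to $1/m$, each with a periodic curve $\Gamma:\mathbb R\to\mathbb R^m$ such that*
$$c|t-t'|^\sigma\le|\Gamma(t)-\Gamma(t')|\le C|t-t'|^\sigma\qquad\text{for }|t-t'|\le1.$$

We call such a curve a *loop*. Its average $\Gamma^\epsilon(t)=\epsilon^{-1}\int_t^{t+\epsilon}\Gamma$ satisfies
$$|\Gamma^\epsilon-\Gamma|\le C\epsilon^\sigma,\qquad \operatorname{Lip}\Gamma^\epsilon\le C\epsilon^{\sigma-1}.\tag{3}$$

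### 3.2 Scale-sharing construction

One direction needs more than $1/\beta$ output coordinates to satisfy (2) at all scales. With only $m$ coordinates it can still do so on a fraction of the logarithmic scales close to $m\beta$. We use many directions and schedule them so that $d$ are active at every scale. This is possible once $n\beta>d$.

---
**Algorithm 1** Scale-sharing inner map

**Input:** $d$, $n$ and $\beta\in(d/n,1/2)$, where $n$ is even or $\beta\le1/3$.

1. Write $n=\sum_i m_i$ with $m_i\in\{2,3\}$ and $m_i\beta\le1$. Fix $b\in(d/n,\beta)$.
2. Choose loops $\Gamma_i$ in $\mathbb R^{m_i}$ with $m_ib<\beta/\sigma_i<1$.
3. Starting at $0$, lay down consecutive intervals $T_i$ of lengths $m_ib$, closed on the left and open on the right.
4. Choose $(s_i,e_i)\supset\overline{T_i}$ with $e_i-s_i=\beta/\sigma_i$.
5. Choose linear forms $\ell_i$ on $\mathbb R^d$, any $d$ of which are independent.
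6. For a large $B$, set $\epsilon_i=B^{-\beta/\sigma_i}$ and
$$H_i(w)=\sum_{j\in\mathbb Z}B^{-\beta j}\Big[\Gamma_i^{\epsilon_i}\big(B^{j+s_i}\ell_i(w)\big)-\Gamma_i^{\epsilon_i}(0)\Big].\tag{4}$$

**Output:** $h=(H_1,H_2,\dots)$.

---

If $n$ is odd and $\beta>1/3$, Step 1 cannot be carried out. We then rotate three of the planar loops about an axis. Each rotation adds one coordinate and carries a second linear form, so this variant has $r=2$.

## 4 Theoretical Analysis

In this section, we state our results. All proofs are in the appendix.

**Proposition 1.** *Let $d/n<\beta<1/2$. There is a map (1) that satisfies (2) and whose functions $h_i$ are nowhere locally Lipschitz in each of the following cases:*

- *$r=1$, if $n$ is even or $\beta\le1/3$;*
- *$r=2$, if $n\ge9$.*

With Lemma 1, this gives the upper bound in our main theorem.

**Theorem 1.** *Let $n^*=\lfloor kd/\alpha\rfloor+1$. For every $1\le r<d$,*
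$$n^*\le N(d,r,k,\alpha)\le n^*+1.$$
*Moreover, $N(d,r,k,\alpha)=n^*$ if $k/\alpha\ge3$, or if $n^*$ is even, or if $r\ge2$ and $d\ge4$. Each upper bound is attained by one admissible inner map that serves all $F$.*

For the lower bound, a count of parameters on a grid fails. A generic linear form is injective on a grid, so a continuous ridge function can take arbitrary values there. We instead move the sample points to suit the matrices $D_i$. For dyadic $\delta$, let $Z_\delta$ be the set of centers of the $\delta^{-d}$ cells of side $\delta$ in $Q$.

**Lemma 3.** *Fix positive integers $n$ and $p$. As $\delta\to0$, there are families $\mathcal Y_\delta$ of maps $Z_\delta\to[0,1]^n$, with $\log\#\mathcal Y_\delta=o(\delta^{-d})$, that have the following property. For every map (1) with $r<d$ and $h(Q)\subset[0,1]^n$, there are $y\in\mathcal Y_\delta$ and points $x_z$ such that*
$$|x_z-z|\le\delta/4,\qquad|h(x_z)-y(z)|\le\delta^p\qquad(z\in Z_\delta).$$

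Thus all inner maps together carry a vanishing amount of information per cell. This leads to the following obstructions.

**Theorem 2.** *The following statements hold simultaneously for all $r<d$ and $k\ge2$.*

*(a) For each $\alpha$ there is an $\alpha$-Hölder $F$ such that, in every $(k,r,n)$-representation of $F$, we have $n>kd/\alpha$ and $h$ is not locally $(\alpha/k)$-Hölder.*

*(b) Let $\omega$ be a concave modulus of continuity that is not $O(t^\alpha)$ at $0$ for any $\alpha>0$. Then some $F$ with modulus $\omega$ has no representation, whatever $n$ is.*

*(c) Some strongly convex function with a Lipschitz gradient has no representation with locally Lipschitz $h$, and none with $\varphi\in C^\infty$.*

**Remark 1.** Proposition 1 and Lemma 1 allow inner maps of every Hölder exponent $\beta<\alpha/k$. By (a), this range is also sharp.

The obstruction to a $C^\infty$ outer function disappears for many regularizers used in practice. Let $\theta(u)=ue^{-1/u^2}$ with $\theta(0)=0$, and let $\chi=\theta^{-1}$. The function $\chi$ is continuous, is $C^\infty$ away from $0$, and is not Lipschitz at $0$.

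**Theorem 3.** *Let $F$ be a finite sum of continuous piecewise affine functions with finitely many pieces and of group norms $\|Mw\|_2$. Then $F(w)=\varphi(\chi(A_1(w)),\dots,\chi(A_n(w)))$ for some affine functions $A_i$ and some $\varphi\in C^\infty(\mathbb R^n)$.*

## 5 Applications

**Scope of the model.** The nuclear norm of matrices with $d$ entries fits the SPNBO model with $2d+2$ ridge functions. Every locally $\frac12$-Hölder regularizer, including the Schatten-$\frac12$ penalty, fits it with $4d+1$. Letting each inner function see $d-1$ linear forms instead of one saves at most one term in the worst case.

**Optimality conditions.** The SPNBO conditions test the lower level along the subspace
$$\mathcal V_w=\{v: D_i^Tv=0\text{ whenever }h_i\text{ is not Lipschitz at }D_i^Tw\}.$$
For a piecewise affine $F$, Theorem 3 gives $\mathcal V_w=\mathbb R^d$ outside finitely many hyperplanes. For the same $F$, Theorem 1 gives $\mathcal V_w=\{0\}$ everywhere, because $h$ is injective and no $h_i$ is Lipschitz anywhere. In the second case, condition (17) of the SPNBO paper holds at every point, and its conditions (19)–(23) reduce to $\nabla f=0$. These conditions therefore depend on the chosen representation, and membership in the model does not make them informative.

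## 6 Conclusion

We showed that the generalized lower-level model contains all functions with a given concave modulus of continuity exactly when that modulus is Hölder, and we determined the number of terms needed. A gap of one term remains when $k/\alpha<3$, $n^*$ is odd, and either $r=1$ or $d=3$. In particular, we do not know whether Lipschitz functions need $2d+1$ or $2d+2$ ridge functions when $k=2$.

## References

- J. H. Alcantara, C. T. Nguyen, T. Okuno, A. Takeda, J.-S. Chen. Unified smoothing approach for best hyperparameter selection problem using a bilevel optimization strategy. arXiv:2110.12630, 2021.
- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.
- W. Bian, X. Chen. Optimality and complexity for constrained optimization problems with nonconvex regularization. *Math. Oper. Res.* 42, 2017.
- P. Hajłasz. Whitney's example by way of Assouad's embedding. *Proc. AMS* 131, 2003.
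- G. H. Hardy. Weierstrass's non-differentiable function. *Trans. AMS* 17, 1916.
- V. Ismailov. Notes on ridge functions and neural networks. arXiv:2005.14125, 2020.
- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
- D. Melzer. On the expressibility of piecewise-linear continuous functions as the difference of two piecewise-linear convex functions. *Math. Programming Study* 29, 1986.
- T. Okuno, A. Takeda, A. Kawana, M. Watanabe. On $\ell_p$-hyperparameter learning via bilevel nonsmooth optimization. *JMLR* 22, 2021.
- J. Schmidt-Hieber. The Kolmogorov–Arnold representation theorem revisited. *Neural Networks* 137, 2021.
- L. Song, Z. Cheng, J. D. Toscano, L.-L. Wang. Explicit construction of approximate Kolmogorov superpositions with $C^2$ smoothness. arXiv:2508.04392, 2025.
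- A. G. Vitushkin. On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR* 95, 1954.
- H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. AMS* 36, 1934.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

## Appendix

### A Proof of Lemma 1

We use the following case of the extension theorem of Whitney (1934), in which all prescribed derivatives are zero. If $E\subset\mathbb R^n$ is closed and $\Phi:E\to\mathbb R$ satisfies $|\Phi(y)-\Phi(y')|=o(|y-y'|^k)$ uniformly on compact subsets, then $\Phi$ extends to a function in $C^k(\mathbb R^n)$.

By (2), $h$ is injective and proper, so $E=h(\mathbb R^d)$ is closed. On compact subsets of $E$, the function $\Phi=F\circ h^{-1}$ satisfies $|\Phi(y)-\Phi(y')|\le C|y-y'|^{\alpha/\beta}$. Since $\alpha/\beta>k$, the theorem applies. ∎

### B Proof of Lemma 2

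Let $K=10q$ for a positive integer $q$. We build a self-avoiding path $\pi$ in $\mathbb Z^m$ from $0$ to $(K,0,\dots,0)$. It follows the first axis up to $x_1=4q+1$. In each of the $2q$ layers $x_1=4q+1,\dots,6q$, it traverses a fixed Hamiltonian path of $\{0,\dots,q\}^{m-1}$ that starts at the origin, alternately forward and backward. It then follows the axis to its endpoint.

The number of edges is $P=K+2q((q+1)^{m-1}-1)$, so $\max\{K,q^m\}<P<K^m$. Hence $\sigma=\log K/\log P$ lies in $(1/m,1)$ and tends to $1/m$ as $q\to\infty$.

Let $\Gamma_0$ traverse a unit lattice square with period $4$. Obtain $\Gamma_{j+1}$ by replacing each edge of $\Gamma_j$ with a lattice copy of $K^{-j-1}\pi$. Each edge of $\Gamma_j$ is traversed in time $P^{-j}$.

An interior vertex of $\pi$ is strictly farther from $K\mathbb Z$ in its first coordinate than in any other, and its other coordinates are at most $K/10$. So a new vertex is not an old vertex, and it determines its parent edge by rounding. By induction, every $\Gamma_j$ is a simple closed polygon in $K^{-j}\mathbb Z^m$.

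Each edge of $\Gamma_{j+1}$ lies within $K^{-j}/10$ of its parent. Thus $\Gamma_j$ converges uniformly to a curve $\Gamma$, and $\Gamma(t)$ lies within $K^{-j}/9$ of the edge of $\Gamma_j$ traversed at time $t$.

If $|t-t'|\le P^{-j}$, the two edges meet, so $|\Gamma(t)-\Gamma(t')|\le3K^{-j}$. If $3P^{-j}\le|t-t'|\le1$, they are disjoint lattice edges, so $|\Gamma(t)-\Gamma(t')|\ge\frac79K^{-j}$. Since $K^{-j}=P^{-j\sigma}$, both bounds follow. ∎

### C Proof of Proposition 1

**Step 1: Algorithm 1 satisfies (2).** Constants $c,C$ do not depend on $B$, while $c_B,C_B$ may. Let $v=w-w'$ and $|v|=B^{-\tau}$. Let $\Delta_{ij}$ be the increment of the $j$-th term of (4) between $w'$ and $w$. By (3) and the boundedness of $\Gamma_i$,
$$|\Delta_{ij}|\le CB^{-\beta j}\min\{1,\ B^{\,j+e_i-\tau-\beta}\}.\tag{5}$$
Summing the two geometric tails shows that (4) converges locally uniformly and that $|H_i(w)-H_i(w')|\le C_B|v|^\beta$.

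For the lower bound, note that the intervals $T_i$ cover $[0,d)$ and have lengths less than $1$. So the $d$ points of $(\tau+\mathbb Z)\cap[0,d)$ lie in $d$ different intervals. The corresponding forms are independent, so one of them satisfies $|\ell_i(v)|\ge c|v|$. Fix this $i$ and the integer $j$ with $\tau-j\in T_i$, and put $u=\tau-j-s_i$. Then $\eta\le u\le\beta/\sigma_i-\eta$ for a fixed $\eta>0$.

The two arguments of $\Gamma_i^{\epsilon_i}$ in the $j$-th term differ by an amount comparable to $B^{-u}$, and this amount is at most $1$ for large $B$. Lemma 2 and (3) give
$$|\Delta_{ij}|\ge B^{-\beta j}\big(cB^{-\sigma_iu}-CB^{-\beta}\big).\tag{6}$$
By (5),
$$\sum_{j'>j}|\Delta_{ij'}|\le CB^{-\beta j}B^{-\beta},\qquad\sum_{j'<j}|\Delta_{ij'}|\le CB^{-\beta j}B^{-u}B^{-(1+s_i-e_i)}.\tag{7}$$
We have $\sigma_iu\le\beta-\sigma_i\eta$, $\sigma_i\le1$ and $1+s_i-e_i>0$. So for large $B$ the first term of (6) dominates all the others, uniformly in $v$. Therefore
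$$|H_i(w)-H_i(w')|\ge B^{-\beta(j+1)}\ge c_B|v|^\beta.$$

**Step 2: odd $n\ge9$ and $\beta>1/3$.** Choose $b\in(\max\{d/n,1/3\},\beta)$ and use the sizes $(m_i)=(2,1,2,1,2,1,2,\dots,2)$. For the three indices of size one, set $\sigma_i=1$.

Shift $T_4,T_5,T_6$ by $-2$, which does not affect the covering modulo $1$. For $i=1,2,3$, the convex hull of $T_i\cup T_{i+3}$ now has length $\max\{2b,2-3b\}<1$. Since also $\beta/\sigma_i<1$ for all indices, we can choose $(s_i,e_i)$ and $(s_{i+3},e_{i+3})$ inside a common interval of length less than $1$.

Each pair $\{i,i+3\}$ has an index $a$ of size two and an index $a'$ of size one. Take $R>1+\sup|\Gamma_a|$ and define
$$\Theta(p,t)=\big((R+p_1)\cos t,\ (R+p_1)\sin t,\ p_2\big).$$
For this pair, use the single $\mathbb R^3$-valued series whose $j$-th term is
$$B^{-\beta j}\,\Theta\Big(\Gamma_a^{\epsilon_a}\big(B^{j+s_a}\ell_a(w)\big),\ B^{j+s_{a'}}\ell_{a'}(w)\Big)$$
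minus its value at $w=0$. It depends on two linear forms. We have
$$\|\Theta(p,t)-\Theta(p',t')\|_2^2=\|p-p'\|_2^2+4(R+p_1)(R+p_1')\sin^2\tfrac{t-t'}2 .$$
Hence (6) holds whichever of $a,a'$ is selected in Step 1. Also, (5) and (7) hold with $e_i$ replaced by $\bar e=\max\{e_a,e_{a'}\}$. Since $1+\min\{s_a,s_{a'}\}-\bar e>0$, Step 1 again gives (2).

**Step 3: the inner functions.** The function $W(t)=\sum_{j\ge0}2^{-\beta j}\cos(2^jt)$ is $\beta$-Hölder on $\mathbb R$ and nowhere differentiable (Hardy, 1916), so it is Lipschitz on no interval. Add $\varepsilon W$, applied to the first argument, to each $h_i$. For small $\varepsilon$, (2) persists. On a given rational box, the sum is Lipschitz for at most one $\varepsilon$. Choose $\varepsilon$ outside this countable set. ∎

### D Proof of Lemma 3

Let $L=\lfloor\delta^{-1/(n+1)}/2\rfloor$ and $t_i=\delta(2L)^i$. For a tuple $v=(v_1,\dots,v_n)$ of unit vectors, define
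$$o_v(m)=\sum_{i=1}^nm_it_iv_i,\qquad m\in\{0,\dots,L-1\}^n.$$
We have $\sum_im_it_i\le\delta(2L)^{n+1}\le1$. If $i$ is the last index at which $m$ and $m'$ differ, then
$$|o_v(m)-o_v(m')|\ge t_i-(L-1)\sum_{l<i}t_l\ge t_i/2\ge\delta.$$

Fix a $\delta^2$-net of the unit sphere with $\delta^{-O(1)}$ elements, and let $\hat v$ be a tuple from this net. If $a$ is uniform in $[-3,3]^d$, then a given $z\in Z_\delta$ is within $\delta/8$ of some $a+o_{\hat v}(m)$ with probability $q=L^n(\delta/24)^d$. This is because the relevant boxes are disjoint and lie in $[-3,3]^d$.

Let $T=\lceil(1+d\log(1/\delta))/q\rceil$, so that $\delta^{-d}(1-q)^T<1$. By a union bound, we can fix points $a_1,\dots,a_T$ and labels $(l(z),m(z))$, depending only on $\hat v$, such that
$$|a_{l(z)}+o_{\hat v}(m(z))-z|\le\delta/8\qquad\text{for all }z.$$

Let $\mathcal Y_\delta$ consist, over all $\hat v$, of the maps $y$ with entries in $\delta^p\mathbb Z\cap[0,1]$ such that $y_i(z)$ depends only on $l(z)$ and on the entries of $m(z)$ other than the $i$-th. Then
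$$\log\#\mathcal Y_\delta=O\big(TL^{n-1}\log(1/\delta)\big)=O\big(\delta^{-d}L^{-1}\log^2(1/\delta)\big)=o(\delta^{-d}).$$

Now let $h$ be given. Since $r<d$, there are unit vectors $v_i$ with $D_i^Tv_i=0$. Choose $\hat v$ from the net with $|v_i-\hat v_i|\le\delta^2$, and set $x_z=a_{l(z)}+o_v(m(z))$. Then $|x_z-z|\le\delta/8+\delta^2\le\delta/4$. The vector $D_i^Tx_z$ does not involve $m_i(z)$. So rounding $h(x_z)$ down to the grid gives an element of $\mathcal Y_\delta$. ∎

### E Proof of Theorem 2

Fix a $C^\infty$ function $0\le\psi\le1$ that is supported in $(-\frac12,\frac12)^d$ and equals $1$ on $[-\frac14,\frac14]^d$.

**Lemma 4.** *Let $\omega(\delta)>0$ tend to $0$ with $\delta$, and let $S$ be an infinite set of dyadic scales. There are $\delta_1>\delta_2>\cdots$ in $S$ and a sum $F$ of disjointly supported bumps $\omega(\delta_j)\psi((w-z)/\delta_j)$, with $z\in Z_{\delta_j}$, that has the following property. Suppose that $F$ has a $(k,r,n)$-representation with $r<d$, and that for some $\kappa\ge1$ the set $h(Q)$ can be covered by $O(\rho^{-\kappa})$ sets of diameter at most $\rho$ as $\rho\to0$. Then*
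$$\omega(\delta_j)=o\big(\delta_j^{\,kd/\kappa}\big).\tag{8}$$

*Proof.* **Construction.** At stage $j$, suppose that the cells selected earlier have total volume at most $1/2$. For a small $\delta\in S$, let $Z'\subset Z_\delta$ index the cells not contained in their union. Then $\#Z'\ge\delta^{-d}/2$.

For each $n,k\le j$, take $\mathcal Y_\delta$ from Lemma 3 with $p=kd+1$, and let $M=\binom{n+k}k+1$. For each $y\in\mathcal Y_\delta$, fix $\lfloor\#Z'/(2M)\rfloor$ disjoint groups $I\subset Z'$ of size $M$ that minimize $\max_I\operatorname{diam}y(I)$.

The space of polynomials of degree at most $k$ on $\mathbb R^n$ has dimension $M-1$. So each group has coefficients $c_z$ with
$$\max_{z\in I}|c_z|=1,\qquad\sum_{z\in I}c_zP(y(z))=0\quad\text{for all polynomials }P\text{ of degree at most }k.\tag{9}$$

Let $\xi_z$, for $z\in Z'$, be independent Bernoulli variables with mean $\vartheta=2^{-j-2}$. Flipping a bit with $|c_z|=1$ changes $\sum_Ic_z\xi_z$ by $1$. Hence $|\sum_Ic_z\xi_z|<1/2$ has probability at most $1-\vartheta$. The groups are disjoint, so this happens for all groups of a given $y$ with probability at most $\exp(-c\delta^{-d})$, where $c>0$ depends on $j$ but not on $\delta$.

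By Lemma 3 and a union bound, the following holds with probability tending to $1$ as $\delta\to0$:
$$\text{for all }n,k\le j\text{ and all }y,\text{ some group has }\Big|\sum_{z\in I}c_z\xi_z\Big|\ge\tfrac12.\tag{10}$$
By Markov's inequality, the cells with $\xi_z=1$ have total volume at most $2^{-j-1}$ with probability at least $1/2$.

Fix $\delta_j=\delta$ and bits with both properties, taking $\delta_j$ so small that $\omega(\delta_j)\le\omega(\delta_{j-1})/j$ when $j\ge2$. Select the cells with $\xi_z=1$ and put a bump in each. The total selected volume stays below $1/2$, so the construction continues. Let $F$ be the sum of all the bumps.

**Verification.** Let $F=\varphi\circ h$. After an affine rescaling, $h(Q)\subset[0,1]^n$. Take a large $j$, write $\delta=\delta_j$, and obtain $y$ and $x_z$ from Lemma 3.

By assumption, $h(Q)$ is covered by at most $\delta^{-d}/(4M)$ sets of diameter $O(\delta^{d/\kappa})$. Assign each $z\in Z'$ to a set containing $h(x_z)$, and split each class into groups of size $M$. At most $\#Z'/2$ indices are left over. So, by minimality, all the groups fixed for $y$ satisfy $\operatorname{diam}y(I)=O(\delta^{d/\kappa})$.

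On each group, expand $\varphi$ to order $k$. Its $k$-th derivatives are uniformly continuous on $[0,1]^n$, so the remainder is uniformly $o(\delta^{kd/\kappa})$. Also $F(x_z)=\varphi(y(z))+O(\delta^{kd+1})$. By (9), every group satisfies
$$\sum_{z\in I}c_zF(x_z)=o(\delta^{kd/\kappa}).$$

On the other hand, $x_z$ lies in no earlier bump, and $\psi((x_z-z)/\delta)=1$. Hence $|F(x_z)-\omega(\delta_j)\xi_z|\le\omega(\delta_{j+1})$. By (10), some group satisfies
$$\Big|\sum_{z\in I}c_zF(x_z)\Big|\ge\Big(\frac12-\frac M{j+1}\Big)\omega(\delta_j).$$
Comparing the two estimates proves (8). ∎

We now prove the theorem. The covering condition always holds with $\kappa=n$. It holds with $\kappa=d/\beta$ if $h$ is $\beta$-Hölder on $Q$.

For a concave modulus $\omega$, each bump changes over a distance $t$ by at most $\omega(\delta)\min\{1,Ct/\delta\}\le C\omega(t)$. Two points meet at most two supports. So $F$ has modulus $2C\omega$, and we may divide $F$ by $2C$.

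*(a)* Take $\omega(\delta)=\delta^\alpha$. Then (8) forces $\kappa>kd/\alpha$. Taking $\kappa=n$ gives the first claim. A locally $(\alpha/k)$-Hölder $h$ would allow $\kappa=kd/\alpha$, which gives the second.

*(b)* By the assumption and the monotonicity of $\omega$, we can choose $S$ along which $\log\omega(\delta)/\log\delta\to0$. Then (8) fails for every $\kappa=n$.

*(c)* Take $\omega(\delta)=\delta^2$. The series for $F$ converges in $C^1$, and the gradients of the bumps are uniformly Lipschitz with disjoint supports. So $G=F+C\|w\|_2^2$ is strongly convex with a Lipschitz gradient when $C$ is large.

A representation of $G$ gives one of $F$ if we append the $d$ coordinates to $h$. If $h$ is locally Lipschitz, then $\kappa=d$ and $k=2$ contradict (8). If $\varphi\in C^\infty$, then $\kappa=n+d$ and $k\ge2\kappa/d$ contradict (8). ∎

### F Proof of Theorem 1

The lower bound is Theorem 2(a). For $n>kd/\alpha$, choose $\beta\in(d/n,\alpha/k)$. Then $\beta<1/2$. Proposition 1 applies with $r=1$ if $n$ is even, which covers one of $n^*$ and $n^*+1$. It also applies with $r=1$ and $n=n^*$ if $k/\alpha\ge3$, since then $\beta<1/3$. If $d\ge4$, then $n^*\ge2d+1\ge9$, so it applies with $r=2$ and $n=n^*$.

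Larger $r$ are obtained by adding zero columns to $D_i$. Lemma 1 supplies $\varphi$ in each case. ∎

### G Proof of Theorem 3

Write $E_j=x_j\partial_j$. Let $\mathcal A$ be the vector space of continuous functions $G$ of finitely many variables that are smooth off the coordinate hyperplanes and satisfy
$$|G(x)|\le C|x|,\qquad|E^\gamma G(x)|\le C_\gamma|x_j|\quad\text{whenever }\gamma_j>0.$$
It contains the linear functions and is preserved by adding unused variables.

**Step 1: if $G\in\mathcal A$, then $\tilde G(u)=G(\theta(u_1),\dots,\theta(u_n))$ is $C^\infty$.** Off the coordinate hyperplanes, $\partial_{u_j}$ acts as $(u_j^{-1}+2u_j^{-3})E_j$. So for $\gamma\ne0$, the derivative $\partial^\gamma\tilde G$ is a combination of terms $E^{\gamma'}G$, where $\gamma'$ has the same support as $\gamma$. The coefficients are polynomials in those $u_j^{-1}$ with $\gamma_j>0$.

On bounded sets this gives
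$$\partial^\gamma\tilde G=O\big(\mu^{-C}e^{-1/\mu^2}\big),\qquad\mu=\min_{\gamma_j>0}|u_j|.$$
All derivatives are therefore bounded on bounded subsets of each open orthant, so they extend continuously to its closure. On the wall $u_j=0$, the derivatives that involve $u_j$ vanish. The others are determined by the restriction of the continuous function $\tilde G$ to the wall. Thus all derivatives agree across the walls, and $\tilde G\in C^\infty$.

**Step 2: multiplication by weights.** Let $\Omega$ be homogeneous of degree zero, continuous off the origin, and smooth on each closed orthant minus the origin. Then $\Omega$ is bounded, and $|E^\gamma\Omega|\le C_\gamma|x_j|/|x|$ whenever $\gamma_j>0$. By the Leibniz rule, $\Omega G\in\mathcal A$ for every $G\in\mathcal A$ in the same variables, with value $0$ at the origin.

In particular, $\|x\|_2=\sum_j(x_j/\|x\|_2)\,x_j$ belongs to $\mathcal A$. With Step 1, this settles group norms.

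**Step 3: maxima.** Use variables $x_{ij}$ for $i<j$, and set $x_{ji}=-x_{ij}$. For a finite index set $I$, define $G_I=0$ if $\#I=1$. If $m=\#I\ge2$, define
$$G_I=\sum_{i\in I}\Omega_i\Big(G_{I\setminus\{i\}}+\frac{\sum_{j\in I\setminus\{i\}}x_{ji}}{m(m-1)}\Big),\qquad\Omega_i=\frac{\sum_{j\in I\setminus\{i\}}(x_{ji})_+^2}{\sum_{j,l\in I,\ j<l}x_{jl}^2}.$$
By Step 2 and induction, $G_I\in\mathcal A$.

We claim that substituting $x_{ij}=a_i-a_j$ gives $G_I=\max_Ia-\operatorname{mean}_Ia$. If all $a_i$ are equal, both sides vanish. Otherwise the $\Omega_i$ sum to $1$, and $\Omega_i>0$ only when $a_i$ is not maximal. By induction, the corresponding bracket equals $\max_{I\setminus\{i\}}a-\operatorname{mean}_Ia$, which is $\max_Ia-\operatorname{mean}_Ia$. This proves the claim.

Every affine function $A$ equals $\theta(\chi(A))$. So, by Step 1, every maximum of finitely many affine functions has the required form. Every continuous piecewise affine function with finitely many pieces is a difference of two such maxima (Melzer, 1986), and the required form is preserved by linear combinations. ∎
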